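\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\meas}{meas}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Limiting co-state arcs in infinite horizon problems\\ with Lipschitz data and free right end}
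\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Khlopin proved that a weakly uniformly overtaking optimal process of a smooth Bolza problem with free right end has a co-state arc that is a limit of rescaled gradients of the finite-horizon payoffs, computed under the optimal control. We extend this condition to nonsmooth problems. The dynamics and the running cost are continuous in the state. They need to be locally Lipschitz, with extendable trajectories, only for the optimal control. No asymptotic assumption is made, and optimality is relaxed to a local first-order property. We prove that a single solution of the nonsmooth maximum principle is, at every time, a limit of rescaled Clarke gradients of these payoffs; the set of limits is not convexified. The condition at the left end uses the Clarke gradient of the initial cost and a cone that equals the limiting normal cone for convex or prox-regular initial sets. If the dynamics is locally Lipschitz for all controls and strictly differentiable along the optimal process, the conditions at time zero hold with limiting subdifferentials and normals. A version convexified over horizons covers weakly overtaking optimality. An example shows that the original formulation, through convergence of whole arcs, can fail for Lipschitz data that are differentiable everywhere.
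\end{abstract}

{\bf 49K15; 49J52; 91B62}

\bigskip

The Pontryagin Maximum Principle (PMP) holds on an infinite interval under weak notions of optimality \cite{Halkin}, but it comes without a boundary condition at infinity. Under suitable growth or discount conditions the missing condition is an integral formula for the co-state arc; see Aubin and Clarke \cite{AC}, Aseev and Kryazhimskii \cite{AK}, and the later papers \cite{AV,Kh24}. Nonsmooth problems have been treated under asymptotic conditions as well \cite{Ye,Sei}, or through the value function \cite{Sagara,CF}.

Developing an idea of Seierstad \cite{Sei}, Khlopin \cite{Kh13,Kh15} found a condition that needs neither asymptotic assumptions nor the value function. By \cite[Theorem 2.1]{Kh15}, a weakly uniformly overtaking optimal process has a \emph{limiting} co-state arc. This is a limit of adjoint arcs that vanish at large times and accompany nearby trajectories of the optimal control $u^*$. Equivalently, $-\psi(0)$ is a limit of rescaled gradients of the payoff $J$ generated by $u^*$ \cite[Theorem 3.1]{Kh15}. For smooth data this relation passes from time zero to all times by the Cauchy formula; cf.\ \cite{KhH}. The condition was later proved for overtaking optimality when the gradients of $J$ are bounded \cite{Kh17}, or when the pointwise and epigraphical lower limits of the payoff differences agree \cite[Theorem 4.6]{Kh23}. A convexified condition for weakly overtaking optimality is given in \cite[Corollary 4.3]{Kh23}.

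These results require $J$ to be continuously differentiable in the state, and \cite{Kh15} points out that smoothness matters for its method. That method runs the state and the co-state backwards under $u^*$ and relies on continuous dependence for the adjoint equation. For Lipschitz data the adjoint equation becomes an inclusion, and two things go wrong. First, a limiting arc in the sense of \cite{Kh15} need not exist (Example~\ref{ex1}). Second, the gradient relation no longer passes from one time to another (Example~\ref{ex2}).

We show that the gradient form of the condition nevertheless remains necessary, at all times simultaneously and for one co-state arc (Theorem~\ref{main}). The right end is free, the data are continuous in the state, and local Lipschitz continuity is required for $u^*$ alone. The optimality assumption is local, and it follows both from that of \cite{Kh15} and from those of \cite{Kh17}. At the left end, Theorem~\ref{main} uses the Clarke gradient and a cone that can exceed the limiting normal cone if the initial set is irregular. Theorem~\ref{strict} restores the limiting objects at time zero when the dynamics is locally Lipschitz for all controls and strictly differentiable along the optimal process. It still allows a nonsmooth running cost, and it contains \cite[Theorem 2.1, Proposition 2.1]{Kh15}. Theorem~\ref{woo} is a nonsmooth counterpart of the convexified condition of \cite{Kh23} for the free right end.

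The proof of Theorem~\ref{main} replaces the penalty and the Ekeland principle of \cite{Kh15} with a fixed point argument. From \cite{Kh15} we keep the comparison of a varied trajectory with a trajectory of $u^*$. We let the latter jump. Perturbing the state at intermediate times in order to obtain sensitivity relations is an idea of Clarke and Vinter \cite{CV}, who applied it to the value function. Fixed point proofs of the PMP are classical, and it was \L ojasiewicz who observed that they need Lipschitz continuity only for the reference control; see \cite{Sus07}. Our linearizations are modelled on Sussmann's variational generators \cite{Sus08}. The new ingredient is a choice of the jumps, by a flow inside sublevel sets of the payoff, whose estimates involve no bound on the gradients of $J$.

\section{Problem statement and definitions}

Put $\T=[0,\infty)$ and $\X=\R^m$. We study the problem
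\begin{subequations}\label{problem}
\begin{gather}
 \text{minimize } l(x(0))+\int_0^\infty f_0(x,u,t)\,dt\\
 \text{subject to } \dot x=f(x,u,t),\quad u\in U(t),\quad x(0)\in\C .
\end{gather}
\end{subequations}
The sets $U(t)$ lie in a finite-dimensional space. An admissible control is a measurable, locally bounded selection of $U$. An admissible process is a pair $(x,u)$ in which $u$ is an admissible control, $x$ is a corresponding trajectory on $\T$ with $x(0)\in\C$, and $f_0(x(t),u(t),t)$ is locally integrable. Its payoff at the horizon $\theta$ is
\[
 P(x,u;\theta)=l(x(0))+\int_0^\theta f_0(x(t),u(t),t)\,dt .
\]

Fix an admissible process $(x^*,u^*)$ and put $b^*=x^*(0)$. Write $F=(f,f_0)$ and $F^*(x,t)=F(x,u^*(t),t)$, and define $f^*$ and $f_0^*$ likewise. The following hypotheses are in force throughout.
\begin{itemize}
\item[(H1)] $\C$ is closed and $l$ is locally Lipschitz.
\item[(H2)] The graph of $U$ is Lebesgue--Borel measurable. The map $F$ is Lebesgue--Borel measurable in $(t,u)$ and continuous in $x$.
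\item[(H3)] On each bounded subset of $\X$, the norm and the Lipschitz constant of $F^*(\cdot,t)$ are majorized by a locally integrable function of $t$. Every solution of $\dot x=f^*(x,t)$ extends to $\T$.
\end{itemize}
Controls other than $u^*$ may generate several trajectories from the same point.

For $\xi\in\X$ and $0\le t\le\theta$, let
\[
 J(\xi,t;\theta)=\int_t^\theta f_0^*(x(s),s)\,ds,\qquad\text{where }\ \dot x=f^*(x,s),\quad x(t)=\xi .
\]
By (H3) this function is locally Lipschitz in $\xi$. Its Lipschitz constant may grow arbitrarily fast with $\theta$.

Let $\tau=(\tau_n)$ be an increasing unbounded sequence of times. The process $(x^*,u^*)$ is \emph{uniformly $\tau$-overtaking optimal} if
\[
 P(x^*,u^*;\tau_n)-\inf_{(x,u)}P(x,u;\tau_n)\to0,
\]
where the infimum is over all admissible processes; see \cite[Sect.~4.2]{Kh15}. It is \emph{weakly uniformly overtaking optimal} if this holds for some $\tau$. It is \emph{overtaking optimal} if $\liminf_{\theta\to\infty}[P(x,u;\theta)-P(x^*,u^*;\theta)]\ge0$ for every admissible process.

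We shall use only small variations on bounded intervals. Let $\V(T,r)$ be the set of admissible processes with
\[
 u=u^*\text{ on }(T,\infty),\qquad \max_{[0,T]}\|x-x^*\|\le r,\qquad \meas\{t: u(t)\ne u^*(t)\}\le r,
\]
and let
\[
 D(T,r;\theta)=\sup_{(x,u)\in\V(T,r)}\big[P(x^*,u^*;\theta)-P(x,u;\theta)\big]\in[0,\infty].
\]

\begin{definition}
The process $(x^*,u^*)$ is \emph{$\tau$-stationary} if for every $T>0$ there are $r_k\downarrow0$ and $n_k\to\infty$ such that $D(T,r_k;\tau_{n_k})/r_k\to0$.
\end{definition}

\begin{proposition}\label{crit}
The process $(x^*,u^*)$ is $\tau$-stationary in each of the following cases:
\begin{itemize}
\item[\rm(a)] it is uniformly $\tau$-overtaking optimal;
\item[\rm(b)] it is overtaking optimal, and the functions $J(\cdot,0;\tau_n)$ are equicontinuous on a neighbourhood of $b^*$.
\end{itemize}
\end{proposition}
The proof is in Section~\ref{rest}. We also use the following criterion, as in \cite{Kh23}.

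\begin{definition}\label{defwoo}
The process $(x^*,u^*)$ is \emph{locally weakly overtaking optimal} if for every $T>0$ there is $r>0$ such that
\[
\limsup_{\theta\to\infty}\big[P(x,u;\theta)-P(x^*,u^*;\theta)\big]\ge0\qquad\forall (x,u)\in\V(T,r).
\]
\end{definition}

\section{PMP relations}

Gradients and co-states are row vectors. The symbol $\partial$ denotes the Clarke generalized gradient or Jacobian \cite{Clarke}, and $\partial_L$ denotes the limiting subdifferential \cite{RW,Vinter}. For functions that also depend on time, both are taken in the state variable. For a locally Lipschitz scalar function, $\partial g=\co\partial_Lg$.

Let $\Pi(\xi)$ be the set of points of $\C$ nearest to $\xi$. For $b\in\C$ put
\[
 \bar N^{\C}(b)=\Big\{\lim_{k\to\infty} s_k(\xi_k-b_k)\ :\ s_k\ge0,\ \xi_k\to b,\ b_k\in\co\Pi(\xi_k)\Big\}.
\]
With $\Pi$ in place of $\co\Pi$, this formula gives the limiting normal cone $N_L^{\C}(b)$. Hence $\bar N^{\C}(b)=N^{\C}_L(b)$ whenever $\Pi$ is single-valued near $b$. This covers a fixed or free initial state, convex sets, $C^2$ submanifolds and, more generally, prox-regular sets.

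Next we specify the matrices allowed in the adjoint equation. A \emph{linearization} is a measurable, locally integrably bounded multifunction $\A$ on $\T$, whose values are nonempty compact convex sets of $(m+1)\times m$ matrices, such that for a.e.\ $t$
\begin{equation}\label{lin}
 \varepsilon(t,\rho):=\frac1\rho\sup_{x,x'}\dist\big(F^*(x,t)-F^*(x',t),\,\A(t)(x-x')\big)\to0\quad\text{as }\rho\downarrow0 .
\end{equation}
The supremum is over $x,x'$ within distance $\rho$ of $x^*(t)$. By dominated convergence, $\int_0^T\varepsilon(t,\rho)\,dt\to0$ for each $T$.

The \emph{Clarke linearization} $\A(t)=\partial F^*(x^*(t),t)$ is always available, by the mean value theorem and upper semicontinuity \cite[Sect.~2.6]{Clarke}. At those $t$ for which $F^*(\cdot,t)$ is differentiable at $x^*(t)$, one may replace this set by the derivative alone.

Let $H(x,u,\psi,\lambda,t)=\psi f(x,u,t)-\lambda f_0(x,u,t)$. A \emph{solution of the PMP} for $\A$ is a pair $(\psi,\lambda)$, with $\psi$ locally absolutely continuous and $\lambda\ge0$, such that for some measurable selection $A$ of $\A$
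\begin{subequations}\label{pmp}
\begin{align}
 -\dot\psi(t)&=(\psi(t),-\lambda)A(t)\quad\text{a.e.},\label{adj}\\
 \sup_{v\in U(t)}H(x^*(t),v,\psi(t),\lambda,t)&=H(x^*(t),u^*(t),\psi(t),\lambda,t)\quad\text{a.e.},\label{maxH}\\
 (\psi(0),\lambda)&\ne0 .\label{nontriv}
\end{align}
\end{subequations}
For the Clarke linearization, \eqref{adj} is the usual inclusion $-\dot\psi\in\partial H(x^*,u^*,\psi,\lambda,t)$.

\begin{definition}\label{deflim}
A solution $(\psi,\lambda)$ of the PMP is \emph{$\tau$-limiting at time $t$} if there are $n_k\to\infty$, $\xi_k\to x^*(t)$, $\lambda_k\ge0$ and $\zeta_k\in\partial J(\xi_k,t;\tau_{n_k})$ such that
\begin{equation}\label{limiting}
 \lambda_k\to\lambda,\qquad -\lambda_k\zeta_k\to\psi(t),\qquad J(\xi_k,t;\tau_{n_k})-J(x^*(t),t;\tau_{n_k})\to0 .
\end{equation}
\end{definition}
For smooth data and $t=0$, the first two relations express the limiting property of \cite{Kh15}, and the third is its refinement from \cite[Proposition 2.1]{Kh15}. We can now state the main theorem.

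\begin{theorem}\label{main}
Assume {\rm(H1)--(H3)}. Let $(x^*,u^*)$ be $\tau$-stationary, for instance uniformly $\tau$-overtaking optimal. Then for every linearization there is a solution $(\psi,\lambda)$ of the PMP that is $\tau$-limiting at every time $t\ge0$ and satisfies
\begin{equation}\label{left}
 \psi(0)\in\lambda\,\partial l(b^*)+\bar N^{\C}(b^*).
\end{equation}
\end{theorem}

The proof occupies Section~\ref{proof}; here is its outline. If there is no such solution, then finitely many times $t_i$ and finitely many controls already rule out every adjoint arc. We build two trajectories. The first is generated by a small variation of $u^*$. The second is generated by $u^*$ itself, but it jumps at the times $t_i$ without raising the payoff at $\tau_n$ above that of $(x^*,u^*)$. We linearize their \emph{difference}, so that one selection of $\A$ serves both. The absence of multipliers lets us steer this difference in any direction. The selection depends on the trajectories, and the Schauder theorem resolves this circularity. At the fixed point both trajectories arrive at the same state, and the first is cheaper by an amount proportional to the size of the variation and independent of $n$.

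With more regular dynamics one can use the smaller, limiting objects. Recall that a map $g$ is strictly differentiable at $\xi$, with derivative $B$, if the Lipschitz constant of $x\mapsto g(x)-Bx$ on a ball around $\xi$ tends to zero with the radius.

\begin{theorem}\label{strict}
Assume {\rm(H1)--(H3)}, and let $(x^*,u^*)$ be $\tau$-stationary. Suppose that, for a.e.\ $t$, the maps $f(\cdot,u,t)$, $u\in U(t)$, are locally Lipschitz and $f^*(\cdot,t)$ is strictly differentiable at $x^*(t)$.
\begin{itemize}
\item[\rm(a)] For the Clarke linearization there is a solution $(\psi,\lambda)$ of the PMP such that
\begin{equation}\label{leftL}
 \psi(0)\in\lambda\,\partial_L l(b^*)+N_L^{\C}(b^*),
\end{equation}
and Definition~\ref{deflim} is satisfied at $t=0$ with $\zeta_k\in\partial_LJ(\xi_k,0;\tau_{n_k})$.
\item[\rm(b)] If $f_0^*(\cdot,t)$ is also strictly differentiable at $x^*(t)$ for a.e.\ $t$, then $(x^*,\psi,\lambda)$ is the locally uniform limit of solutions $(x_k,\psi_k,\lambda_k)$ of
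\begin{equation}\label{bvp}
 \dot x_k=f^*(x_k,t),\qquad -\dot\psi_k\in\partial H(x_k,u^*(t),\psi_k,\lambda_k,t),\qquad \psi_k(\tau_{n_k})=0
\end{equation}
on $[0,\tau_{n_k}]$, with $x_k(0)=\xi_k$.
\end{itemize}
\end{theorem}

For the weakly overtaking criterion we convexify over the horizons, but not over the points $\xi_k$.

\begin{theorem}\label{woo}
Assume {\rm(H1)--(H3)}, and let $(x^*,u^*)$ be locally weakly overtaking optimal. Then for every linearization there is a solution $(\psi,\lambda)$ of the PMP that satisfies \eqref{left} and has the following property. For each $t\ge0$ there are $\xi_k\to x^*(t)$, nonnegative $\lambda_k\to\lambda$, numbers $c_k\to0$ and
\[
 \zeta_k\in\co\bigcup\big\{\partial J(\xi_k,t;\theta)\ :\ \theta\ge t+k,\ \ J(\xi_k,t;\theta)-J(x^*(t),t;\theta)=c_k\big\}
\]
such that $-\lambda_k\zeta_k\to\psi(t)$.
\end{theorem}

Theorems~\ref{strict} and~\ref{woo} are proved in Section~\ref{rest}.

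\begin{remark}
We do not settle whether \eqref{left} can be replaced by \eqref{leftL} in Theorem~\ref{main}. The two conditions coincide if $\C$ is prox-regular and $l$ is convex or continuously differentiable. For other versions of the PMP proved by fixed point methods, such a replacement is known to fail \cite{Bressan,Sus06}.
\end{remark}

\section{Formulae that follow from Theorem~\ref{main}}

\subsection{Limiting formulae}

Split the selection $A(t)$ in \eqref{adj} into its upper $m\times m$ block $B(t)$ and its last row $\gamma(t)$. Let $X$ solve $\dot X=BX$, $X(0)=I$. Then \eqref{adj} is equivalent to
\begin{equation}\label{cauchy}
 \psi(t)X(t)=\psi(0)+\lambda\int_0^t\gamma(s)X(s)\,ds .
\end{equation}
Put
\[
 \ell(t)=\limsup_{\xi\to x^*(t),\ n\to\infty}\ \max\{\|\zeta\|:\zeta\in\partial J(\xi,t;\tau_n)\}\in[0,\infty],
\]
where $\xi=x^*(t)$ is allowed.

\begin{corollary}
Under the assumptions of Theorem~\ref{main}, let $\ell(t_0)<\infty$ for some $t_0$. Then the solution in that theorem can be normalized by $\lambda=1$, and $\|\psi(t)\|\le\ell(t)$ for all $t$. If moreover $\ell(t)\|X(t)\|\to0$ as $t\to\infty$, then the Aseev--Kryazhimskii formula holds for the selection $A$:
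\[
 \psi(t)=-\int_t^\infty\gamma(s)X(s)\,ds\ X^{-1}(t),
\]
the integral being improper.
\end{corollary}
\begin{proof}
If $\lambda=0$, then \eqref{limiting} gives $\psi(t_0)=0$, and \eqref{cauchy} contradicts \eqref{nontriv}. The bound follows from \eqref{limiting}. Under the last assumption $\psi(t)X(t)\to0$, and \eqref{cauchy} gives the formula.
\end{proof}

\begin{corollary}
Under the assumptions of Theorem~\ref{main}, let $F^*(\cdot,t)$ be differentiable at $x^*(t)$ for a.e.\ $t$, with derivative $A(t)$. Suppose there is a vector $I_*$ such that $\zeta_k\to I_*$ whenever
\[
 n_k\to\infty,\quad \xi_k\to b^*,\quad \zeta_k\in\partial J(\xi_k,0;\tau_{n_k}),\quad J(\xi_k,0;\tau_{n_k})-J(b^*,0;\tau_{n_k})\to0 .
\]
Then \eqref{pmp} and \eqref{left} hold with $\lambda=1$ and
\[
 \psi(t)=-\lim_{n\to\infty}\int_t^{\tau_n}\gamma(s)X(s)\,ds\ X^{-1}(t).
\]
\end{corollary}
\begin{proof}
Take $\A(t)=\{A(t)\}$. By \eqref{limiting}, $\psi(0)=-\lambda I_*$, so we may set $\lambda=1$. By \eqref{lin} and the Gronwall inequality, $J(\cdot,0;\tau_n)$ is differentiable at $b^*$ with gradient $\int_0^{\tau_n}\gamma X\,ds$. This gradient belongs to $\partial J(b^*,0;\tau_n)$, so it tends to $I_*$. It remains to use \eqref{cauchy}.
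\end{proof}

\subsection{Examples}

In both examples $m=1$, $l=0$, $\C=\{0\}$, $U(t)=[-1,1]$ and $(x^*,u^*)\equiv(0,0)$. The first shows that strict differentiability of $f_0^*$ in Theorem~\ref{strict}(b) cannot be weakened to differentiability.

\begin{example}\label{ex1}
Put $\varphi(x,t)=(1-2\pi/t)\,t^{-1}\sin(tx)$ and
\[
 f=u\,1_{[0,2\pi]}(t),\qquad
 f_0=\begin{cases} x^2\big(1+\sin(t+1/x)\big),& t\le2\pi,\\[2pt] \dfrac{\partial\varphi}{\partial t}(x,t),& t>2\pi,\end{cases}
\]
with $f_0=0$ at $x=0$. These data are locally Lipschitz and everywhere differentiable in $x$. For $\theta>2\pi$ every process has payoff at least $-1/\theta$, while $(x^*,u^*)$ has payoff zero. So $(x^*,u^*)$ is uniformly $\tau$-overtaking optimal for every $\tau$. By \eqref{maxH} and \eqref{nontriv}, every solution of the PMP has $\psi=0$ on $[0,2\pi]$ and $\lambda>0$.

Suppose that $(x^*,\psi,\lambda)$ is a pointwise limit of solutions of \eqref{bvp} with $n_k\to\infty$. Then $x_k\equiv\xi_k\to0$. If $\xi_k=0$, then $\psi_k(2\pi)=-\lambda_k(1-2\pi/\tau_{n_k})$, which is close to $-\lambda$. Hence $\xi_k\ne0$ for large $k$, and for $t\le2\pi$
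\[
 \psi_k(t)-\psi_k(0)=\lambda_k\big[\sin(1/\xi_k)-\sin(t+1/\xi_k)\big]+O(\xi_k).
\]
The left side tends to zero. Taking $t=\pi$ gives $\sin(1/\xi_k)\to0$, and then $t=\pi/2$ gives $\cos(1/\xi_k)\to0$. This is impossible, so the conclusion of \cite[Theorem 2.1]{Kh15} fails.

Theorem~\ref{main} does apply. For $t\le2\pi<\theta$ and $\xi\ne0$,
\[
 \frac{\partial J}{\partial\xi}(\xi,t;\theta)=2\sin\frac t2\,\cos\Big(\frac t2+\frac1\xi\Big)+\Big(1-\frac{2\pi}\theta\Big)\cos(\theta\xi)+O(\xi).
\]
For large $\theta$ both cosines can be made small by the choice of a small $\xi$, and this choice depends on $t$.
\end{example}

\begin{example}\label{ex2}
Let $f=u\,1_{[1,2]}(t)$. Let $f_0=|x|$ for $t\in[0,1)\cup[2,3)$, $f_0=x-|x|$ for $t\in[3,4)$, and $f_0=0$ otherwise. For $\theta\ge4$ the payoff equals $x(2)$, so $(x^*,u^*)$ is not optimal. Still, $\psi\equiv0$, $\lambda=1$ solves the PMP for the Clarke linearization. This solution is limiting at $t=0$, because $J(\xi,0;\theta)=\xi+|\xi|$. It is also limiting at every $t\ge3$, where $J$ is a multiple of $\xi-|\xi|$.

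On the other hand, $J(\xi,2;\theta)=\xi$. A solution that is limiting at $t=2$ therefore has $\psi(2)=-\lambda$, while \eqref{maxH} forces $\psi(2)=0$. This contradicts \eqref{nontriv}. Thus Theorem~\ref{main} rejects the process, although the conditions at zero and at all large times do not.
\end{example}

\section{Proof of Theorem~\ref{main}}\label{proof}

\subsection{Step 1: An alternative in the extended state space}

Let $E=\X\times\R$, with points $z=(x,\sigma)$, and let $\e=(0,1)$. We regard $F$ as a function of $z$ that does not depend on $\sigma$, and we append a zero column to the matrices of $\A(t)$. The \emph{extended state} of a process $(x,u)$ is $z(t)=(x(t),P(x,u;t))$; it solves $\dot z=F(z,u,t)$. Let $z^*=(x^*,\sigma^*)$ be the extended state of $(x^*,u^*)$.

For a measurable selection $A$ of $\A$, let $Y_A$ solve $\dot Y=-YA$, $Y(0)=I$. Then $Y_A(t)$ is invertible and $Y_A(t)\e=\e$. By Lemma~\ref{compact}, the set $\Y$ of all $Y_A$ is compact for locally uniform convergence. So is the set
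\[
 \mathcal P=\{qY(\cdot): Y\in\Y,\ \|q\|=1\}.
\]
Its elements are the solutions $p=(\psi,-\lambda)$ of \eqref{adj} with $\lambda\in\R$ and $\|p(0)\|=1$.

In order to cover Theorem~\ref{woo} as well, we allow several horizons at once. Let $\mathfrak T$ be a family of nonempty finite sets $\Theta\subset\T$ on which $\min\Theta$ is unbounded. For $t\le\min\Theta$ put
\[
 W_\Theta(x,t)=\max_{\theta\in\Theta}\big[J(x,t;\theta)-J(x^*(t),t;\theta)\big],\qquad
 G_\Theta(z,t)=\sigma-\sigma^*(t)+W_\Theta(x,t).
\]
If $z(\cdot)$ solves $\dot z=F^*(z,s)$ for $s\ge t$, then
\begin{equation}\label{invar}
 G_\Theta(z(t),t)=\max_{\theta\in\Theta}\,[\sigma(\theta)-\sigma^*(\theta)].
\end{equation}
In particular, $G_\Theta$ is constant along the trajectories of $u^*$.

Let $K(t)$ be the set of all limits of sequences $-\lambda_k(\zeta_k,1)$, where
\[
 \lambda_k\ge0,\quad \zeta_k\in\partial W_{\Theta_k}(\xi_k,t),\quad \xi_k\to x^*(t),\quad W_{\Theta_k}(\xi_k,t)\to0,
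\]
with $\Theta_k\in\mathfrak T$ and $\min\Theta_k\to\infty$. Let
\[
 K_0=\{(\psi_0,-\lambda):\ \lambda\ge0,\ \psi_0\in\lambda\,\partial l(b^*)+\bar N^{\C}(b^*)\}.
\]
These sets are closed and contain zero.

\begin{proposition}\label{alt}
At least one of the following statements holds.
\begin{itemize}
\item[\rm(A)] Some solution of the PMP satisfies \eqref{left} and $(\psi(t),-\lambda)\in K(t)$ for all $t\ge0$.
\item[\rm(B)] There are positive $T,R,\kappa,r_0$ and $\theta_0\ge T$ with the following property. For each $r\in(0,r_0]$ there is a compact set $S_r\subset E$, consisting of extended states at time $T$ of processes from $\V(T,Rr)$, such that
\[
 \min_{z\in S_r}G_\Theta(z,T)\le-\kappa r\qquad\text{for all }\Theta\in\mathfrak T\text{ with }\min\Theta\ge\theta_0 .
\]
\end{itemize}
\end{proposition}

Theorem~\ref{main} follows on taking for $\mathfrak T$ the family of singletons $\{\tau_n\}$. Indeed, (A) is then its conclusion. By \eqref{invar}, (B) would give $D(T,Rr;\tau_n)\ge\kappa r$ for all $r\le r_0$ and all $\tau_n\ge\theta_0$, contrary to $\tau$-stationarity.

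In Steps 2--6 we assume that (A) fails and prove (B).

\subsection{Step 2: A uniform gap}

Call an admissible control $v$ a \emph{test control} if it equals $u^*$ outside a bounded interval and
\[
 \Delta_v(x,t)=F(x,v(t),t)-F^*(x,t)
\]
is bounded on the tube $\|x-x^*(t)\|\le1$. Put $\Delta^*_v(t)=\Delta_v(x^*(t),t)$. By Lemma~\ref{test}, an element $p\in\mathcal P$ satisfies \eqref{maxH} if $\int_0^\infty p\Delta_v^*\,dt\le0$ for all test controls $v$.

Each of these inequalities defines a closed subset of $\mathcal P$, and so does each of the conditions $p(0)\in K_0$ and $p(t)\in K(t)$. Since (A) fails, finitely many of these subsets have empty intersection. Adding times and controls if necessary, we find $0=t_1<\dots<t_N=T$ and test controls $v_1,\dots,v_M$ equal to $u^*$ after $T$, with $N\ge2$ and $M\ge1$, such that no $p\in\mathcal P$ satisfies
\begin{equation}\label{finite}
 p(0)\in K_0,\qquad p(t_i)\in K(t_i)\ \ (1\le i\le N),\qquad \int_0^Tp\Delta_j^*\,dt\le0\ \ (1\le j\le M).
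\end{equation}
Here $\Delta_j=\Delta_{v_j}$. Put also $t_0=0$.

For $\Theta\in\mathfrak T$ with $\min\Theta\ge T$ and a penalty parameter $\nu\ge1$, define locally Lipschitz functions on $E$ by
\[
 g_0(z)=l(x)+\nu\dist^2(x,\C)-\sigma,\qquad g_i(z)=G_\Theta(z,t_i)\quad(1\le i\le N).
\]
Let $\mathcal N_i(z)=\{s\pi: s\ge0,\ \pi\in\partial g_i(z)\}$ if $g_i(z)=0$, and $\mathcal N_i(z)=\{0\}$ otherwise. All elements of the compact convex set $\partial g_i(z)$ have last coordinate $-1$ if $i=0$, and $1$ if $i\ge1$. Hence $\mathcal N_i(z)$ is a closed convex cone.

We claim that there is $\delta\in(0,1)$ such that
\begin{equation}\label{gap}
 \dist\big(q,\mathcal N_0(z_0)\big)+\sum_{i=1}^N\dist\big(-qY(t_i),\mathcal N_i(z_i)\big)+\sum_{j=1}^M\Big(\int_0^TqY\Delta_j^*\,dt\Big)^{+}\ge\delta
\end{equation}
whenever $\|q\|=1$, $Y\in\Y$, $\nu\ge1$, $\min\Theta\ge T+1/\delta$, and $\|z_i-z^*(t_i)\|\le\delta$ for $0\le i\le N$.

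Otherwise take data violating \eqref{gap} for a sequence $\delta\to0$. Along a subsequence, $qY$ converges to some $p\in\mathcal P$, and the integral inequalities in \eqref{finite} hold for $p$.

Let $i\ge1$. If $\mathcal N_i(z_i)=\{0\}$ infinitely often, then $p(t_i)=0\in K(t_i)$. If not, then eventually $g_i(z_i)=0$, that is, $W_\Theta(x_i,t_i)=\sigma^*(t_i)-\sigma_i\to0$. Since $\partial g_i=\partial W_\Theta\times\{1\}$, we again get $p(t_i)\in K(t_i)$.

For $i=0$, note that $\|x\|^2-\dist^2(x,\C)=\max_{b\in\C}(2\langle x,b\rangle-\|b\|^2)$ is a convex function with subdifferential $2\co\Pi(x)$. Therefore each element of $\mathcal N_0(z_0)$ has the form
\[
 \big(s\zeta+2s\nu(x_0-b),\,-s\big),\qquad s\ge0,\quad\zeta\in\partial l(x_0),\quad b\in\co\Pi(x_0).
\]
A sequence of such elements tends to $p(0)=(\psi(0),-\lambda)$. Then $s\to\lambda$, and a subsequence of the $\zeta$ converges to a point of $\partial l(b^*)$. Along it, $2s\nu(x_0-b)$ converges to a point of $\bar N^{\C}(b^*)$. Thus $p(0)\in K_0$, and $p$ satisfies \eqref{finite}. This contradiction proves the claim.

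Put $\theta_0=T+1/\delta$ and $\kappa=\delta/4$.

\subsection{Step 3: Two trajectories and their difference}

Nothing in this step depends on $\Theta$ or $\nu$. From now on the elements of $\Y$ are restricted to $[0,T]$.

Let $\mu\ge1$ bound all $\|\Delta_j\|$ on the unit tube. Let $L\in L^1[0,T]$ majorize both the Lipschitz constant of $F^*(\cdot,t)$ on that tube and the norms of the matrices in $\A(t)$. Put
\[
 \Lambda=\exp\int_0^TL\,dt,\qquad R=\Lambda(N+\mu MT),\qquad
 \varepsilon'(t,\rho)=\max_j\sup_{\|x-x^*(t)\|\le\rho}\|\Delta_j(x,t)-\Delta_j^*(t)\| .
\]
Then $\|Y(t)\|\le\Lambda$ for $Y\in\Y$. By dominated convergence there is $r_0>0$ such that, for all $r\in(0,r_0]$, we have $Mr\le1$, $(R+1)r\le\delta$ and
\begin{equation}\label{small}
 \Lambda R\int_0^T\varepsilon(t,Rr)\,dt<\frac\delta8,\qquad \Lambda M\int_0^T\varepsilon'(t,Rr)\,dt<\frac\delta8 .
\end{equation}
Fix such an $r$.

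For a positive integer $Q$ and $\alpha\in[0,1/M]^M$, define the disjoint sets
\begin{equation}\label{chat}
 I_j(\alpha)=\Big\{t\in[0,T):\ \frac{j-1}M\le\frac{Qt}T-\Big\lfloor\frac{Qt}T\Big\rfloor<\frac{j-1}M+\alpha_j\Big\},
\end{equation}
which have measure $\alpha_jT$. Let $u_\alpha$ be the admissible control equal to $v_j$ on $I_j(\alpha)$ and to $u^*$ elsewhere. By \eqref{small} and Lemma~\ref{chatter}, we can fix $Q$ so large that for all $Y\in\Y$ and $\alpha\in[0,1]^M$
\begin{equation}\label{Q}
 \sum_{j=1}^M\bigg(\Lambda\int_{I_j(r\alpha)}\varepsilon'(t,Rr)\,dt+\Big\|\int_{I_j(r\alpha)}Y\Delta_j^*\,dt-r\alpha_j\int_0^TY\Delta_j^*\,dt\Big\|\bigg)\le\frac{\delta r}8 .
\end{equation}

Let $\Omega$ be the set of all $\omega=(a_0,\dots,a_N,\alpha)$ with $a_i\in E$, $\|a_i\|\le1$ and $\alpha\in[0,1]^M$. Let $\Z$ be the set of continuous $z:[0,T]\to E$ such that, for all $s\le t$,
\[
 \|z(t)-z^*(t)\|\le Rr,\qquad \|(z-z^*)(t)-(z-z^*)(s)\|\le\int_s^t(L+\mu).
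\]
Both sets are convex and compact. To each $(\omega,z)\in\Omega\times\Z$ we assign two arcs.

The \emph{varied arc} $\hat z$ solves
\[
 \dot{\hat z}=F^*(\hat z,t)+\sum_{j=1}^M1_{I_j(r\alpha)}(t)\,\Delta_j(z(t),t),\qquad \hat z(0)=z^*(0)+ra_0 .
\]
The sum on the right has $L^1$ norm at most $\mu MTr$, and it depends continuously on $(\alpha,z)$ as an element of $L^1$. If $\hat z=z$, then $z$ solves $\dot z=F(z,u_{r\alpha}(t),t)$.

The \emph{broken arc} $y$ is right-continuous, solves $\dot y=F^*(y,t)$ on each $[t_i,t_{i+1})$, and satisfies
\[
 y(t_i)=\eta_i+ra_i\quad(1\le i\le N),\qquad\text{where }\ \eta_1=z^*(0),\quad \eta_{i+1}=y(t_{i+1}-0).
\]
Put also $\eta_0=z^*(0)$. By the Gronwall inequality, $\hat z$ and $y$ stay within $Rr$ of $z^*$, and $\hat z\in\Z$. Both arcs depend continuously on $(\omega,z)$ in the uniform norm, and so do the points $\eta_i$.

Consider the measurable selections $A$ of $\A$ on $[0,T]$ for which
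\begin{equation}\label{resid}
 \Lambda\int_0^T\big\|F^*(\hat z,t)-F^*(y,t)-A(t)(\hat z-y)\big\|\,dt<\frac{\delta r}8 .
\end{equation}
They form a convex subset of $L^1$. It is nonempty: by \eqref{lin} and \eqref{small}, it contains any measurable selection that minimizes the integrand pointwise. For fixed $A$, inequality \eqref{resid} defines an open set of pairs $(\omega,z)$. By Lemma~\ref{select}, we can choose $A$ satisfying \eqref{resid} as a continuous function of $(\omega,z)$. Then $Y=Y_A\in\Y$ is continuous in $(\omega,z)$, and so is the \emph{mismatch}
\[
 \chi(\omega,z)=r^{-1}\,Y(T)\big(\hat z(T)-y(T)\big).
\]

The function $Y(\hat z-y)$ equals $ra_0-ra_1$ at $t=0$ and has the jump $-rY(t_i)a_i$ at each $t_i$, $i\ge2$. Between these times its derivative is
\[
 Y\big[F^*(\hat z,t)-F^*(y,t)-A(\hat z-y)\big]+\sum_j1_{I_j(r\alpha)}\,Y\Delta_j(z(t),t).
\]
Integrating and using \eqref{Q} and \eqref{resid}, we obtain
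\begin{equation}\label{mismatch}
 \|\chi(\omega,z)-\mathcal L_Y\omega\|\le\frac\delta4,\qquad\text{where }\
 \mathcal L_Y\omega=a_0-\sum_{i=1}^NY(t_i)a_i+\sum_{j=1}^M\alpha_j\int_0^TY\Delta_j^*\,dt .
\end{equation}

\subsection{Step 4: A field of admissible directions}

Fix $\nu\ge1$ and $\Theta\in\mathfrak T$ with $\min\Theta\ge\theta_0$. Let $\mathbb B$ be the closed ball in $E$ with centre $0$ and radius $\delta$. Let $\mathcal M$ be the compact set of all
\[
 d=(z_0,\dots,z_N,Y,h),\qquad z_i\in z^*(t_i)+\mathbb B,\quad Y\in\Y,\quad h\in\mathbb B .
\]
For $d\in\mathcal M$, let $\Gamma(d)$ be the set of $\omega\in\Omega$ such that
\begin{subequations}\label{Gamma}
\begin{gather}
 \|\mathcal L_Y\omega-h\|<\delta/4,\label{Ga}\\
 \max_{\pi\in\partial g_i(z_i)}\pi a_i<0\quad\text{for each }i\in\{0,\dots,N\}\text{ with }g_i(z_i)=0 .\label{Gb}
\end{gather}
\end{subequations}
This set is convex. For fixed $\omega$, conditions \eqref{Gamma} define an open subset of $\mathcal M$, because $g_i$ is continuous and $\partial g_i$ is upper semicontinuous.

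To see that $\Gamma(d)\ne\varnothing$, put
\[
 C_i=\{a\in E:\ \|a\|\le1,\ \ \pi a\le0\ \ \forall\pi\in\mathcal N_i(z_i)\}.
\]
Since $\mathcal N_i(z_i)$ is a closed convex cone, the support function of $C_i$ is $\dist(\cdot,\mathcal N_i(z_i))$. Hence the left side of \eqref{gap} is the value at $q$ of the support function of the compact convex set $\mathcal L_Y(C_0\times\dots\times C_N\times[0,1]^M)$. By \eqref{gap}, this set contains $\mathbb B$. So some $\omega'\in\Omega$ satisfies $\mathcal L_Y\omega'=h$ together with the non-strict form of \eqref{Gb}. For $\omega''=(\e,-\e,\dots,-\e,0)\in\Omega$, all maxima in \eqref{Gb} equal $-1$. Thus $(1-s)\omega'+s\omega''\in\Gamma(d)$ for small $s>0$.

By Lemma~\ref{select}, there is a continuous map $V:\mathcal M\to\Omega$ with $V(d)\in\Gamma(d)$ for all $d$.

\subsection{Step 5: The fixed point}

Let $\mathcal W$ be the set of paths $\omega(s)=(a_0(s),\dots,a_N(s),\alpha(s))$, $s\in[0,1]$, such that $\omega(0)=0$ and $\omega(s')-\omega(s)\in(s'-s)\Omega$ for $s\le s'$. It is convex and compact in the uniform norm, and its paths take values in $\Omega$.

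Given $(\omega(\cdot),z,h)\in\mathcal W\times\Z\times\mathbb B$, let $\hat z$, $y$, $\eta_i$, $Y$ and $\chi$ be the objects assigned to $(\omega(1),z)$ in Step~3. Put $z_i(s)=\eta_i+ra_i(s)$ for $0\le i\le N$. These points lie within $(R+1)r\le\delta$ of $z^*(t_i)$. Define
\[
 \hat\omega(s)=\int_0^sV\big(z_0(s'),\dots,z_N(s'),Y,h\big)\,ds',\qquad
 \hat h=\operatorname{proj}_{\mathbb B}(h-\chi-\kappa\e).
\]
The map $(\omega(\cdot),z,h)\mapsto(\hat\omega(\cdot),\hat z,\hat h)$ sends $\mathcal W\times\Z\times\mathbb B$ continuously into itself. By the Schauder theorem it has a fixed point, which we now consider.

Integrating \eqref{Ga} over $s$ gives $\|\mathcal L_Y\omega(1)-h\|\le\delta/4$. Together with \eqref{mismatch}, this yields $\|h-\chi-\kappa\e\|\le3\delta/4$. The projection therefore does not move this point, and $\hat h=h$ means $\chi=-\kappa\e$. Since $Y(T)\e=\e$ and $\hat z=z$, we conclude that
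\begin{equation}\label{match}
 z(T)=y(T)-\kappa r\,\e .
\end{equation}

Next we show that, for $0\le i\le N$,
\begin{equation}\label{stay}
 g_i(\eta_i)\le0\quad\Longrightarrow\quad g_i\big(\eta_i+ra_i(1)\big)\le0 .
\end{equation}
If this fails, let $s_0<1$ be the last zero of $g_i(z_i(\cdot))$, so that $g_i(z_i(s))>0$ for $s>s_0$. The path $\omega(\cdot)$ is continuously differentiable, with velocity given by $V$. The upper right derivative of $g_i(z_i(\cdot))$ at $s_0$ is at most the Clarke directional derivative $\max\{\pi\dot z_i(s_0):\pi\in\partial g_i(z_i(s_0))\}$. By \eqref{Gb} this number is negative, a contradiction.

We have $g_0(\eta_0)=0$, so \eqref{stay} gives $g_0(z(0))\le0$. We also have $g_1(\eta_1)=0$, and $g_{i+1}(\eta_{i+1})=g_i(y(t_i))$ for $1\le i<N$ by \eqref{invar}. Applying \eqref{stay} for $i=1,\dots,N$ in turn, we get $G_\Theta(y(T),T)\le0$. In view of \eqref{match}, the arc $z=(x,\sigma)$ satisfies
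\begin{equation}\label{gain}
 l(x(0))+\nu\dist^2(x(0),\C)\le\sigma(0),\qquad G_\Theta(z(T),T)\le-\kappa r .
\end{equation}

\subsection{Step 6: Removing the penalty}

Let $\Sigma$ be the set of pairs $(\alpha,z)\in[0,1]^M\times\Z$ such that $\dot z=F(z,u_{r\alpha}(t),t)$ on $[0,T]$. The right side is continuous in $(\alpha,z)$ as an element of $L^1$, so $\Sigma$ is compact. Put
\[
 S_r=\big\{z(T)-\big(\sigma(0)-l(x(0))\big)\e\ :\ (\alpha,z)\in\Sigma,\ z=(x,\sigma),\ x(0)\in\C\big\}.
\]
This set is compact and does not depend on $\Theta$. Each of its points is the extended state at time $T$ of the process $(x,u_{r\alpha})$, continued beyond $T$ by (H3). Since $MT\le R$, this process belongs to $\V(T,Rr)$.

Fix $\Theta\in\mathfrak T$ with $\min\Theta\ge\theta_0$. For every $\nu\ge1$, Step~5 provides a pair in $\Sigma$ that satisfies \eqref{gain}. A limit point of these pairs as $\nu\to\infty$ satisfies $x(0)\in\C$, $l(x(0))\le\sigma(0)$ and $G_\Theta(z(T),T)\le-\kappa r$. Since $G_\Theta$ increases in $\sigma$, we have $G_\Theta(\cdot,T)\le-\kappa r$ at the corresponding point of $S_r$. This is (B). Proposition~\ref{alt} and Theorem~\ref{main} are proved. \hfill$\Box$

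\section{Proofs of the remaining statements}\label{rest}

\begin{proof}[Proof of Proposition~\ref{crit}]
Fix $T$. Since $D$ is nondecreasing in $r$, it suffices to find $r>0$ with $\liminf_nD(T,r;\tau_n)=0$. In case (a) every $r$ will do.

In case (b), recall that the flow of $u^*$ from time $0$ to time $T$ is a homeomorphism. Hence, for small $r$, the functions $W_n=J(\cdot,T;\tau_n)-J(x^*(T),T;\tau_n)$ are equicontinuous on the closed $r$-ball around $x^*(T)$. They vanish at its centre, so a subsequence converges uniformly on the ball to some $W$. For $(x,u)\in\V(T,r)$ and $\tau_n\ge T$,
\[
 P(x,u;\tau_n)-P(x^*,u^*;\tau_n)=c+W_n(x(T)),
\]
where $c$ does not depend on $n$. Overtaking optimality gives $c+W(x(T))\ge0$. Thus $D(T,r;\tau_n)\le\max|W_n-W|$, which tends to zero along the subsequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{strict}]
(a) Let $B(t)$ be the strict derivative of $f^*(\cdot,t)$ at $x^*(t)$, and let $\dot X=BX$, $X(0)=I$. The Clarke linearization consists of the matrices with upper block $B(t)$ and last row in $\partial f_0^*(x^*(t),t)$. Below, $\gamma$ denotes a measurable selection of the latter multifunction.

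The two conditions at time zero in (a) define a closed subset of $\mathcal P$. Take test controls $v_1,\dots,v_M$, equal to $u^*$ after some $T>0$, and split $\Delta_j=(d_j,d_j^0)$ according to $F=(f,f_0)$. Suppose that the $d_j(\cdot,t)$ are Lipschitz on the unit tube uniformly in $t$. By compactness of $\mathcal P$ and Lemma~\ref{test}, it suffices to find, for each such collection, an element $p$ of that closed subset with $\int_0^Tp\Delta_j^*\,dt\le0$ for all $j$.

\emph{Backtracking.} For $w=(b,\alpha)\in\X\times\R^M$ near $w^*=(b^*,0)$, define $x_w$ and $y_w$ on $[0,T]$ by
\begin{align*}
 \dot x_w&=f^*(x_w,t)+\sum_j\alpha_jd_j(x_w,t),& x_w(0)&=b,\\
 \dot y_w&=f^*(y_w,t),& y_w(T)&=x_w(T).
\end{align*}
Put $\varkappa(w)=y_w(0)$ and $c_j(t)=\int_t^TX^{-1}(s)\,d_j(x^*(s),s)\,ds$. By the Gronwall inequality, $x_w$ and $y_w$ are Lipschitz in $w$.

Let $w,w'$ lie within $\rho$ of $w^*$, and let $\rho\downarrow0$. By strict differentiability and dominated convergence,
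\begin{align*}
 \dot x_w-\dot x_{w'}&=B(x_w-x_{w'})+\sum_j(\alpha_j-\alpha_j')\,d_j(x^*(t),t)+o(1)\|w-w'\|,\\
 \dot y_w-\dot y_{w'}&=B(y_w-y_{w'})+o(1)\|w-w'\|,
\end{align*}
with the remainders measured in $L^1[0,T]$. Solving these linear equations, we find that on the $\rho$-ball around $w^*$
\begin{gather}
 w\mapsto\varkappa(w)-b-\sum_j\alpha_jc_j(0)\ \text{ has Lipschitz constant } o(1),\label{kappa}\\
 x_w(t)-y_w(t)=-X(t)\sum_j\alpha_jc_j(t)+o(\rho)\quad\text{uniformly in }t\text{ and }w.\label{xy}
\end{gather}

\emph{A finite-dimensional inequality.} Put
\[
 \beta_j(\gamma)=\int_0^T\big[d_j^0(x^*(t),t)-\gamma(t)X(t)c_j(t)\big]dt,\qquad \phi(\alpha)=\max_\gamma\sum_j\alpha_j\beta_j(\gamma).
\]
The selections $\gamma$ form a weakly compact convex subset of $L^1[0,T]$. Hence the vectors $\beta(\gamma)$ form a compact convex set. This set has support function $\phi$ and contains all subgradients of $\phi$.

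Let $w\in\C\times\R^M_+$ with $\|w-w^*\|\le\rho$ and $\rho$ small. Consider the controls $u_\alpha$ defined by \eqref{chat} and their trajectories from $b$. By the Gronwall inequality, these processes lie in $\V(T,R'\rho)$, with $R'$ independent of $\rho$, $w$ and $Q$. Apply Lemma~\ref{chatter} to the functions $1_{[0,t]}\Delta_j(x_w(\cdot),\cdot)$, $t\le T$, and use the Gronwall inequality again. It follows that the trajectories converge to $x_w$ uniformly on $[0,T]$ as $Q\to\infty$, and that their payoffs at any $\theta\ge T$ converge to
\[
 l(b)+J(\varkappa(w),0;\theta)+\int_0^T\Big[f_0^*(x_w,t)-f_0^*(y_w,t)+\sum_j\alpha_jd_j^0(x_w,t)\Big]dt .
\]
This number is thus at least $P(x^*,u^*;\theta)-D(T,R'\rho;\theta)$. The integral does not depend on $\theta$. By \eqref{lin} and \eqref{xy}, it is at most $\phi(\alpha)+o(\rho)$.

Therefore $\tau$-stationarity gives $n_k\to\infty$ and positive $\rho_k,\epsilon_k\to0$ such that the functions
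\[
 \Phi_k(w)=l(b)+J(\varkappa(w),0;\tau_{n_k})+\phi(\alpha)
\]
satisfy $\Phi_k(w)\ge\Phi_k(w^*)-\epsilon_k\rho_k$ for all $w\in\C\times\R_+^M$ with $\|w-w^*\|\le\rho_k$.

\emph{Multipliers.} Let $w_k=(b_k,\alpha^k)$ minimize $\Phi_k(w)+2\epsilon_k\|w-w^*\|$ on this compact set. Then
\[
 -\epsilon_k\rho_k\le\Phi_k(w_k)-\Phi_k(w^*)\le-2\epsilon_k\|w_k-w^*\| .
\]
Hence $\|w_k-w^*\|\le\rho_k/2$, and the points $\xi_k=\varkappa(w_k)\to b^*$ satisfy the last relation of \eqref{limiting} at $t=0$.

We apply the Fermat rule, the sum rule, and the chain rule
\[
 \partial_L(g\circ\varkappa)(w)\subset\bigcup\big\{\partial_L(\zeta\varkappa)(w):\zeta\in\partial_Lg(\varkappa(w))\big\},
\]
which is valid for locally Lipschitz $g$ and $\varkappa$ \cite[Ch.~10]{RW}. In view of \eqref{kappa}, we obtain $\zeta_k\in\partial_LJ(\xi_k,0;\tau_{n_k})$ and selections $\gamma_k$ such that, up to errors $o(1+\|\zeta_k\|)$,
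\[
 -\zeta_k\in\partial_Ll(b_k)+N_L^{\C}(b_k),\qquad \zeta_kc_j(0)+\beta_j(\gamma_k)\ge0\quad(1\le j\le M).
\]
Multiply by $\lambda_k=(1+\|\zeta_k\|^2)^{-1/2}$. Pass to a subsequence along which $\lambda_k\to\lambda$, $-\lambda_k\zeta_k\to\psi_0$ and $\beta(\gamma_k)\to\beta(\gamma)$ for some $\gamma$. The unit vector $(\psi_0,-\lambda)$ then satisfies both conditions at time zero, and $\psi_0c_j(0)-\lambda\beta_j(\gamma)\le0$.

Define $\psi$ by \eqref{cauchy} with $\psi(0)=\psi_0$, extending the selection $\gamma$ to $\T$, and let $p=(\psi,-\lambda)$. Since $d_j(x^*(t),t)=-X(t)\dot c_j(t)$ and $c_j(T)=0$, integration by parts gives
\[
 \int_0^Tp\Delta_j^*\,dt=\psi_0c_j(0)-\lambda\beta_j(\gamma)\le0 .
\]
This proves (a).

(b) We use the standard closure property of the adjoint inclusion \cite[Theorem 2.5.3]{Vinter}. Suppose that $x_k\to x$ uniformly on $[0,\theta]$, that $(\psi_k,\lambda_k)$ solve the inclusion in \eqref{bvp}, and that $(\psi_k(0),\lambda_k)$ converge. Then a subsequence converges uniformly to a solution of the same inclusion along $x$.

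We claim that for each $\zeta\in\partial_LJ(\xi,0;\theta)$ this inclusion, taken along the trajectory of $u^*$ from $\xi$, has a solution with $\lambda=1$, $\psi(0)=-\zeta$ and $\psi(\theta)=0$. By the closure property we may assume that $\zeta$ is a proximal subgradient. Then, for some $c\ge0$, the point $\xi$ locally minimizes $J(b,0;\theta)-\zeta b+c\|b-\xi\|^2$. Apply Theorem~\ref{main} to the problem with control-independent data $1_{[0,\theta]}F^*$, free initial state and initial cost $-\zeta b+c\|b-\xi\|^2$. The limiting property at time $\theta$ gives $\psi(\theta)=0$, so $\lambda>0$. Condition \eqref{left} gives $\psi(0)=-\lambda\zeta$. The claim follows.

Apply the claim to the $\zeta_k$ from the statement of (a), and multiply by $\lambda_k$. We get solutions of \eqref{bvp} whose initial data $(\xi_k,-\lambda_k\zeta_k,\lambda_k)$ tend to $(b^*,\psi(0),\lambda)$. Along $x^*$ the inclusion is now a linear equation, so its solution with these initial data is unique. By the closure property, the whole sequence converges to $(x^*,\psi,\lambda)$ uniformly on each bounded interval.
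\end{proof}

\begin{proof}[Proof of Theorem~\ref{woo}]
Apply Proposition~\ref{alt} to the family of all nonempty finite subsets of $\T$. Suppose that (B) holds. Take $r\le r_0$ so small that the inequality of Definition~\ref{defwoo} holds on $\V(T,Rr)$. By \eqref{invar}, the open sets $\{z:G_{\{\theta\}}(z,T)>-\kappa r\}$, $\theta\ge\theta_0$, cover $S_r$. A finite subcover gives a set $\Theta$ with $\min\Theta\ge\theta_0$ and $G_\Theta(\cdot,T)>-\kappa r$ on $S_r$. This contradicts (B), so (A) holds.

By \cite[Proposition 2.3.12]{Clarke}, $\partial W_\Theta(\xi,t)$ lies in the convex hull of the sets $\partial J(\xi,t;\theta)$ over those $\theta\in\Theta$ that attain the maximum defining $W_\Theta(\xi,t)$. The assertion now follows from the definition of $K(t)$, after passing to a subsequence, with $c_k=W_{\Theta_k}(\xi_k,t)$.
\end{proof}

\section*{Appendix A: auxiliary lemmas}

The four facts below are standard. We include their short proofs.

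\begin{lemma}\label{compact}
The set $\Y$ is compact for locally uniform convergence.
\end{lemma}
\begin{proof}
Let $A_k$ be selections of $\A$. By the Dunford--Pettis theorem and a diagonal argument, a subsequence converges weakly in every $L^1[0,T]$ to some $A$. By the Mazur theorem, $A$ is a selection of $\A$. The $Y_{A_k}$ are uniformly bounded and equicontinuous on bounded intervals. Any of their limit points satisfies $Y(t)=I-\int_0^tYA\,ds$, and so equals $Y_A$.
\end{proof}

\begin{lemma}\label{test}
If $p\in\mathcal P$ and $\int_0^\infty p\Delta_v^*\,dt\le0$ for all test controls $v$, then \eqref{maxH} holds. Under the assumptions of Theorem~\ref{strict}, it suffices to use the test controls for which $f(\cdot,v(t),t)-f^*(\cdot,t)$ is Lipschitz on the unit tube uniformly in $t$.
\end{lemma}
\begin{proof}
Let $O_k$ be the set of pairs $(t,u)$ with $t\le k$, $u\in U(t)$, $\|u\|\le k$,
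\[
 p(t)\big[F(x^*(t),u,t)-F^*(x^*(t),t)\big]>0,\qquad \sup_{\|x-x^*(t)\|\le1}\|F(x,u,t)-F^*(x,t)\|\le k .
\]
For the second assertion, require also that $f(\cdot,u,t)-f^*(\cdot,t)$ have Lipschitz constant at most $k$ on this ball. By continuity in $x$, the suprema involved can be taken over countable sets, so $O_k$ is Lebesgue--Borel measurable. By the projection and selection theorems \cite[Ch.~III]{CaV}, its projection to $\T$ is measurable and carries a measurable $v$ with $(t,v(t))\in O_k$. If \eqref{maxH} fails, this projection has positive measure for some $k$. Extending $v$ by $u^*$, we get a test control with $\int_0^\infty p\Delta_v^*\,dt>0$.
\end{proof}

\begin{lemma}\label{chatter}
For the sets \eqref{chat}, $\int_{I_j(\alpha)}h\,dt-\alpha_j\int_0^Th\,dt\to0$ as $Q\to\infty$, uniformly in $\alpha$ and in $h$ from any compact subset of $L^1[0,T]$.
\end{lemma}
\begin{proof}
The function $1_{I_j(\alpha)}-\alpha_j$ is bounded by $1$ in absolute value and has zero mean on each interval $[iT/Q,(i+1)T/Q)$. For continuous $h$, the difference is thus at most $T$ times the modulus of continuity of $h$ at $T/Q$. It remains to approximate the compact set in $L^1$ by finitely many continuous functions.
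\end{proof}

\begin{lemma}[Browder \cite{Browder}]\label{select}
Let $\Gamma$ assign a nonempty convex subset of a normed space to each point of a compact metric space. If the set $\{d:v\in\Gamma(d)\}$ is open for every $v$, then $\Gamma$ has a continuous selection.
\end{lemma}
\begin{proof}
Finitely many of these open sets, corresponding to $v_1,\dots,v_n$, cover the space. For a subordinate partition of unity $(\beta_i)$, the map $d\mapsto\sum_i\beta_i(d)v_i$ is a selection.
\end{proof}

\end{document}
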